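# How the Penalty Decides the Nodewise Portfolio in a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which portfolio nodewise regression selects when returns follow a factor model and the number of assets, $p$, is at least the sample size, $n$. The inverse covariance matrix is then dense, so the existing theory does not apply. With a common idiosyncratic variance $\sigma^2$, we find a sharp transition at a penalty close to $\sigma^2\sqrt{2\log(p/\sqrt n)/n}$. Above it, the estimated minimum variance portfolio is asymptotically long-only for any number of factors. Its reported variance is of order $1/p$, while its true risk stays bounded away from zero. Both the universal penalty and the modified BIC fall on this side. Below the transition, and short of nearly saturated fits, the same estimator is consistent for the weights, the gross exposure and the minimum variance. The reason is that falsely selected assets form a random sample of the market, on which the lasso acts like least squares. In the critical window we derive an explicit family of limits. A two-step version is consistent under unequal idiosyncratic variances, without estimating the factors or their number.

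Keywords: factor model, gross exposure, lasso, phase transition, precision matrix

JEL Classification: C13, C38, C55, G11

## 1 Introduction

Variance, gross exposure and risk are the three quantities by which Caner, Ulasan, Callot and Önder (2017), henceforth CUCÖ, assess portfolios built by nodewise regression. Their theorems assume a sparse inverse covariance matrix. Their first simulation design is a factor model, where this assumption fails, and it produces a pattern that the theorems do not explain. The gross exposure of the nodewise portfolio stays near one at every $p$, while the Ledoit–Wolf portfolio reaches five (their Figure 5). An exposure of one means no short sales, yet no such constraint is imposed. Moreover, a dominant factor calls for large short positions (Green and Hollifield, 1992).

This paper asks what nodewise regression is estimating in such a market. The answer depends on one number, $\kappa$, which is roughly the $\ell_1$ norm that a lasso with the given penalty spends on fitting pure noise.

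- If $\kappa\to0$, the portfolio becomes long-only and keeps its market risk. The tuning rule of CUCÖ leads to this case.
- If $\kappa$ has a positive finite limit, the row sums of the estimated inverse converge to an explicit function of the loadings. The portfolio is still inconsistent.
- If $\kappa\to\infty$, the portfolio is consistent, although the $\ell_1$ error in every row of the estimated inverse diverges.

All three cases occur for penalties of order $\sqrt{\log p/n}$. Thus the constant in the penalty, which the sparse theory leaves unspecified, decides which portfolio is obtained.

Earlier work deals with factors by removing them first. Fan et al. (2013) and Ding et al. (2021) threshold a residual covariance matrix. Lee and Seregina (2023) apply the graphical lasso to residuals, and Caner et al. (2023) apply nodewise regression to them. Plain nodewise regression nevertheless remains in use (Caner et al., 2026). A second line of work avoids estimating factors through minimum $\ell_2$ norm interpolation; see Liao et al. (2023) for forecasts and Chang et al. (2026) for portfolios. Liao et al. regard dense coefficients as a reason to avoid the lasso. We know of no earlier result that identifies the limit of the nodewise portfolio in a factor model, or that shows it can be consistent there.

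Several ideas used below come from elsewhere. Stevens (1998) read the rows of an inverse covariance matrix as hedging regressions. Sun and Zhang (2013) indexed penalties by the expected number of false selections, and Bellec (2018) showed that small penalties harm prediction when the target is sparse. Wang et al. (2022) studied $\ell_1$ fits to noise. The symmetrized convex hull of Section 2 appears in sparse subspace clustering (Soltanolkotabi and Candès, 2012). Hyperbolic entropy was introduced by Ghai et al. (2020), and Woodworth et al. (2020) obtained it as an implicit penalty of gradient descent.

Section 2 analyzes the individual regressions, and Section 3 turns to portfolios. Section 4 allows unequal variances and Gaussian loadings. Section 5 concludes, and Appendices A and B contain the proofs. We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|$ for the spectral norm, $e_j$ for the $j$th unit vector, and $Q$ for the standard normal upper tail. Constants $c,C>0$ may change from line to line.

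## 2 Nodewise Regression in a Factor Model

### 2.1 Method

The excess return of asset $k$ at time $i$ is
$$r_{ik}=\mu_k+b_k'f_i+\sigma_k\varepsilon_{ik},\qquad i\le n,\quad k\le p,$$
with a fixed number $K$ of unobserved factors. Let $\mathbf B$ have rows $b_k'$, and let $\mathbf D=\operatorname{diag}(\sigma_k)$. Under Assumption 1 below, the covariance matrix is $\Sigma=\mathbf B\mathbf B'+\mathbf D^2$. Put $\Theta=\Sigma^{-1}$.

Let $r_j\in\mathbb R^n$ be the demeaned returns of asset $j$. Nodewise regression (Meinshausen and Bühlmann, 2006; van de Geer et al., 2014) computes
$$\hat\gamma_j\in\arg\min_\gamma\ \|r_j-r_{-j}\gamma\|_2^2/n+2\lambda_j\|\gamma\|_1,\tag{2.1}$$
$$\hat\sigma_j^2=\|r_j-r_{-j}\hat\gamma_j\|_2^2/n,\qquad \hat\tau_j^2=\hat\sigma_j^2+\lambda_j\|\hat\gamma_j\|_1 .$$
We insert a zero in position $j$ of $\hat\gamma_j$. Row $j$ of the relaxed inverse $\hat\Theta$ is then $(e_j-\hat\gamma_j)'/\hat\tau_j^2$. The estimated global minimum variance portfolio and its reported variance are
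$$\hat w_u=\frac{\hat\Theta1_p}{1_p'\hat\Theta1_p},\qquad \hat\Phi_G=\frac1{1_p'\hat\Theta1_p}.$$
Replacing $\hat\Theta$ by $\Theta$ gives $w_u$ and $\Phi_G$. The weight of asset $j$ is proportional to $(1-1_p'\hat\gamma_j)/\hat\tau_j^2$, so we must find the net position $1_p'\hat\gamma_j$ of its hedge.

### 2.2 Asymptotics

**Assumption 1.** The $\varepsilon_{ik}$ are independent, symmetric and uniformly sub-Gaussian, have unit variance, and are independent of the factors. The factors have mean zero and covariance $I_K$. Their sample mean is $O_p(n^{-1/2})$, and their sample covariance tends to $I_K$ in probability. The $\mu_k$ are bounded.

**Assumption 2.** $p\ge n$ and $\log p=o(n^{1/6})$.

**Assumption 3.** The empirical distribution of the nonrandom loadings converges weakly to a law $\nu$ with a density and compact support $\mathcal S$. Every $b_k$ lies in $\mathcal S$. The distance $d_0$ from the origin to the convex hull of $\mathcal S$ is positive.

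**Assumption 4.** $\sigma_k=\sigma>0$ for all $k$.

The condition $d_0>0$ holds, for example, when market betas are bounded below by a positive number. It is needed only for the negative results.

For a penalty $\lambda$, define
$$t(\lambda)=\frac{\sqrt n\,\lambda}{\sigma^2},\qquad m(\lambda)=2pQ(t(\lambda)),\qquad \kappa(\lambda)=\frac{m(\lambda)}{t(\lambda)\sqrt n}.\tag{2.2}$$
A lasso fitted to pure noise selects about $m$ assets, with coefficients of average size $1/(t\sqrt n)$. Hence $\kappa$ approximates its $\ell_1$ norm. Both $m$ and $\kappa$ decrease in $\lambda$.

Call $\lambda$ *admissible* if $m(\lambda)\le n/\log^2p$. This excludes nearly saturated fits. Admissible penalties $\lambda_1,\dots,\lambda_p$, which may depend on the data, are called

- *heavy* if $\kappa(\lambda_j)\to0$,
- *critical* if $\kappa(\lambda_j)\to\kappa\in(0,\infty)$,
- *light* if $\kappa(\lambda_j)\to\infty$,

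in each case in probability and uniformly in $j$.

The limits involve the following objects. Let $\bar b=\int\beta\,\nu(d\beta)$ and $V=\int\beta\beta'\nu(d\beta)$. Let $\|\cdot\|_{\mathcal S}$ be the norm whose unit ball is the convex hull of $\mathcal S\cup-\mathcal S$. In particular, $\|b_j\|_{\mathcal S}\le1$ for every asset.

For $\kappa>0$ and $b\in\mathbb R^K$, let $x_\kappa(b)$ solve
$$\kappa\int\beta\sinh(\beta'x)\,\nu(d\beta)=b.\tag{2.3}$$
The left side is the gradient of a strongly convex analytic function. So the solution exists, is unique, and is analytic in $b$. Put
$$N_\kappa(b)=\kappa\int\sinh(\beta'x_\kappa(b))\,\nu(d\beta),\qquad R_\kappa(b)=\kappa\int\cosh(\beta'x_\kappa(b))\,\nu(d\beta).$$

**Theorem 2.1.** *Under Assumptions 1–4, the following statements hold uniformly in $j$.*

*(a) For heavy penalties, $\|\hat\gamma_j\|_1\le\|b_j\|_{\mathcal S}+o_p(1)$ and $\sigma^2-o_p(1)\le\hat\tau_j^2\le C+o_p(1)$.*

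*(b) For critical penalties,*
$$1_p'\hat\gamma_j=N_\kappa(b_j)+o_p(1),\qquad\|\hat\gamma_j\|_1=R_\kappa(b_j)+o_p(1).$$

*(c) For light penalties, $\|\hat\gamma_j\|_1/\kappa(\lambda_j)=1+o_p(1)$. For every nonrandom $a\in\mathbb R^p$ with $\|a\|_\infty=O(1)$,*
$$a'\hat\gamma_j=\frac1p\sum_ka_kb_k'V^{-1}b_j+o_p(1).$$

*In cases (b) and (c), and in case (a) when $\max_j\lambda_j=o_p(1)$,*
$$\mathbf B'\hat\gamma_j-b_j=o_p(1),\qquad\|\hat\gamma_j\|_2=o_p(1),\qquad\hat\tau_j^2=\sigma^2+o_p(1).\tag{2.4}$$

**Remarks:**

1. Under (2.4), each regression attains the optimal prediction error $\sigma^2$ in the limit. Many hedges cancel the factor exposure of asset $j$, and they predict equally well to first order. They differ in their net positions, which are what the portfolio uses.

2. The mechanism in (c) is as follows. Hedging the factors requires a change of order $1/m$ in each of the $m$ falsely selected coefficients. When $\kappa\to\infty$, this is too small to alter most of their signs. The penalty is then locally linear, and the change is fitted by least squares on a random sample of assets.

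3. The limiting hedge $\phi(\beta)=\kappa\sinh(\beta'x_\kappa(b))$ minimizes the hyperbolic entropy
$$\int\Big\{\phi\operatorname{arcsinh}(\phi/\kappa)-\sqrt{\phi^2+\kappa^2}\Big\}d\nu\quad\text{subject to}\quad\int\beta\phi\,d\nu=b,$$
as the first-order condition shows. Sampling noise thus changes the effective penalty from $\ell_1$ to $\ell_2$ as $\kappa$ grows.

CUCÖ choose $\lambda_j$ by the modified BIC,
$$\mathrm{BIC}_j(\lambda)=\log\hat\sigma_j^2+|\operatorname{supp}\hat\gamma_j|\,\frac{\log n\,\log\log p}{n}.$$
Its range must be restricted, because the criterion tends to $-\infty$ as the fit approaches interpolation.

**Theorem 2.2.** *Under Assumptions 1–4, let each $\lambda_j$ minimize $\mathrm{BIC}_j$ over the admissible penalties, up to an error of $1/n$. Then the penalties are heavy and (2.4) holds.*

## 3 Nodewise Portfolios in a Factor Model

By the Woodbury identity, for $\|a\|_\infty=O(1)$ and uniformly in $j$,
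$$\sigma^2(\Theta a)_j=a_j-\frac1p\sum_ka_kb_k'V^{-1}b_j+o(1).\tag{3.1}$$
Since $\nu$ has a density, $\bar b'V^{-1}\bar b<1$. Therefore
$$p\Phi_G\to\frac{\sigma^2}{1-\bar b'V^{-1}\bar b},\qquad pw_{u,j}=\omega(b_j)+o(1),\qquad\omega(b)=\frac{1-\bar b'V^{-1}b}{1-\bar b'V^{-1}\bar b}.\tag{3.2}$$
We have $\int\omega\,d\nu=1$ and $\int\beta\omega(\beta)\nu(d\beta)=0$. As $d_0>0$, the function $\omega$ is negative with positive probability. The true gross exposure therefore tends to $\int|\omega|\,d\nu>1$.

### 3.1 Gross Exposure and Risk under Heavy Penalties

**Theorem 3.1.** *Under Assumptions 1–4 with heavy penalties, and in particular with BIC tuning,*
$$\|\hat w_u\|_1=1+o_p(1),\qquad\hat\Phi_G=O_p(1/p),\qquad\hat w_u'\Sigma\hat w_u\ge d_0^2-o_p(1).$$

**Corollary 3.1.** *Suppose in addition that (2.4) holds, $K=1$ and $\mathcal S\subset(0,\infty)$. Let $b_+=\max\mathcal S$. Then, uniformly in $j$,*
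$$p\hat w_{u,j}=\frac{b_+-b_j}{b_+-\bar b}+o_p(1),\qquad\frac{\hat\Phi_G}{\Phi_G}=\frac{1-\bar b^2/V}{1-\bar b/b_+}+o_p(1).$$

**Remarks:**

1. A heavy penalty selects the cheapest hedge. This never costs more than one unit, because an asset can be hedged by others with nearly the same loadings. Hence no weight is negative in the limit.

2. The true risk exceeds the reported variance by a factor of order $p$.

3. For betas uniform on $[0.5,1.5]$, the limits are as follows.

| | $p\,\times$ weight | Gross exposure | Reported variance | True risk |
|---|---|---|---|---|
| Population | $13-12b$ | $37/12$ | $13\sigma^2/p$ | $13\sigma^2/p$ |
| Nodewise with BIC | $3-2b$ | $1$ | $3\sigma^2/p$ | $25/36$ |

### 3.2 Consistency under Light Penalties

Let $M=p^{-1}[1_p,\mu]'\Theta[1_p,\mu]$, and let $v=(1,\rho_1)'$ for a bounded target return $\rho_1$. The Markowitz portfolio and its variance are
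$$w^*=p^{-1}\Theta[1_p,\mu]M^{-1}v,\qquad\Psi_{OPV}=p^{-1}v'M^{-1}v.$$
The estimates $\hat w$ and $\hat\Psi_{OPV}$ of CUCÖ substitute $\hat\Theta$ and the sample mean $\hat\mu$, with $1_p'\hat\Theta\hat\mu/p$ in both off-diagonal cells of $M$.

**Theorem 3.2.** *Under Assumptions 1–4 with light penalties,*
$$\|\hat w_u-w_u\|_1=o_p(1),\qquad\hat\Phi_G/\Phi_G=1+o_p(1),\qquad\hat w_u'\Sigma\hat w_u=o_p(1).$$
*If $\det M\ge c$, the same three statements hold for $\hat w$, $w^*$, $\hat\Psi_{OPV}$ and $\Psi_{OPV}$.*

**Remark.** The proofs in CUCÖ rest on convergence of the rows of $\hat\Theta$ in $\ell_1$. Here the rows of $\Theta$ have bounded $\ell_1$ norm, while those of $\hat\Theta$ diverge. Consistency comes from cancellation within each row.

### 3.3 The Threshold

**Theorem 3.3.** *Under Assumptions 1–4, let $\lambda_j=\lambda$ be nonrandom and admissible. Then $\|\hat w_u-w_u\|_1=o_p(1)$ if and only if $\kappa(\lambda)\to\infty$.*

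**Remarks:**

1. Write
$$n\lambda^2/\sigma^4=2\log(p/\sqrt n)-2\log\log(p/\sqrt n)+y_n .$$
By Mills' ratio, $y_n\to y$ gives $\kappa\to e^{-y/2}/\sqrt{2\pi}$. Consistency therefore holds exactly when $y_n\to-\infty$.

2. Let $p\asymp n^\alpha$ with $\alpha\ge1$, and let $\lambda=\zeta\sigma^2\sqrt{\log p/n}$. The portfolio is consistent for $2-2/\alpha<\zeta^2<2-1/\alpha$. It is asymptotically long-only for $\zeta^2\ge2-1/\alpha$, a range that always contains the universal choice $\zeta^2=2$.

## 4 Unequal Variances and Gaussian Loadings

We now weaken Assumption 4.

**Assumption 4\*.** The $\sigma_k$ are nonrandom, bounded, and bounded away from zero.

**Theorem 4.1.** *Under Assumptions 1–3 and 4\*, there are constants $\zeta_0$ and $C$ such that, for any fixed $\zeta\ge\zeta_0$ and $\lambda_j=\zeta\sqrt{\log p/n}$,*
$$\|\hat w_u\|_1\le1+C/\zeta+o_p(1),\qquad(\hat w_u'\Sigma\hat w_u)^{1/2}\ge d_0-C/\zeta-o_p(1).$$
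*Moreover, $\max_j|\hat\tau_j^2-\sigma_j^2|=O_p(\sqrt{\log p/n})$.*

The last statement suggests a two-step estimator. Both steps use the same sample.

1. Compute $\hat T=\operatorname{diag}(\hat\tau_1,\dots,\hat\tau_p)$ with the penalty of Theorem 4.1.
2. Run nodewise regression on the rescaled returns $r_k/\hat\tau_k$ with the penalty $\lambda=n^{-1/2}Q^{-1}(n^{2/3}/(2p))$. Call the result $\tilde\Theta$, and set $\check\Theta=\hat T^{-1}\tilde\Theta\hat T^{-1}$.

**Theorem 4.2.** *Under Assumptions 1–3 and 4\*, all conclusions of Theorem 3.2 hold for the portfolios built from $\check\Theta$.*

The simulations of CUCÖ draw Gaussian loadings. Assets with very large loadings then make every hedge cheap.

**Assumption 3\*.** The $b_k$ are iid from a nondegenerate Gaussian law, independently of the factors and errors.

**Theorem 4.3.** *Under Assumptions 1, 2, 3\* and 4\*, let $\lambda_j=\zeta\sqrt{\log p/n}$ with $\zeta$ fixed and large enough. Then*
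$$\sum_j\Big|\hat w_{u,j}-\frac{\sigma_j^{-2}}{\sum_k\sigma_k^{-2}}\Big|=o_p(1).$$

In this case the off-diagonal part of $\hat\Theta$ has no effect on the limiting portfolio. With equal variances, the limit is the equally weighted portfolio.

## 5 Conclusion

In a factor model, conventional tuning makes the nodewise portfolio long-only and leaves its market risk unhedged. A smaller penalty gives consistency once it admits many more than $\sqrt{n\log p}$ false selections per regression. Under equal idiosyncratic variances this threshold is sharp.

We have not treated nearly saturated fits, or idiosyncratic errors that are skewed or correlated, and we give no convergence rates. Under light penalties the true risk tends to zero, but we do not claim that it is of order $1/p$.

## Appendix A

We divide returns by $\sigma$ and so take $\sigma=1$. This leaves $\hat\gamma_j$, $N_\kappa(b_j)$, $R_\kappa(b_j)$ and $\|b_j\|_{\mathcal S}$ unchanged.

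**Lemma A.1.** *We have $R_\kappa(b)\ge(\kappa^2+\|b\|_{\mathcal S}^2)^{1/2}$. As $\kappa\to0$, $R_\kappa(b)\to\|b\|_{\mathcal S}$ uniformly on $\mathcal S$.*

**Proof of Lemma A.1.** By (2.3), $\|b\|_{\mathcal S}\le\kappa\int|\sinh(\beta'x_\kappa(b))|\,d\nu$. The first claim follows from $\cosh=(1+\sinh^2)^{1/2}$ and Jensen's inequality.

Let $\|x\|_*=\max_{\beta\in\mathcal S}|\beta'x|$ be the dual norm, and fix a small $\epsilon>0$. By compactness, $\nu\{|\beta'x|\ge(1-\epsilon)\|x\|_*\}$ is bounded away from zero over $x\neq0$. For large $x$, the set where $|\beta'x|<(1-2\epsilon)\|x\|_*$ therefore contributes a negligible share of $\int\cosh(\beta'x)\,d\nu$. Hence, for $\|x\|_*\ge L_\epsilon$,
$$\int\beta'x\,\sinh(\beta'x)\,d\nu\ge(1-3\epsilon)\|x\|_*\int\cosh(\beta'x)\,d\nu .$$
At $x=x_\kappa(b)$, the left side equals $b'x/\kappa\le\|b\|_{\mathcal S}\|x\|_*/\kappa$. Thus
$$R_\kappa(b)\le\max\{\|b\|_{\mathcal S}/(1-3\epsilon),\ \kappa\cosh L_\epsilon\}.$$
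**Q.E.D.**

We next separate the factors from the noise. Write the demeaned $n\times K$ factor matrix as $\sqrt n\,OH$, where $O'O=I_K$ and $H\to I_K$ in probability. Let $\Pi$ project onto the orthogonal complement of $1_n$ and the columns of $O$. With $\varepsilon_k=(\varepsilon_{ik})_{i\le n}$,
$$r_k=\sqrt n\,Oc_k+z_k,\qquad c_k=Hb_k+O'\varepsilon_k/\sqrt n,\qquad z_k=\Pi\varepsilon_k .$$
Put $G_{kl}=z_k'z_l/n$. In regression $j$, vectors and matrices are indexed by $k\ne j$. Let $g_k=G_{jk}$, and let $\mathbf C$ have rows $c_k'$. Up to a constant, half the objective (2.1) is
$$\tfrac12\|c_j-\mathbf C'\theta\|_2^2+\tfrac12\theta'G\theta-g'\theta+\lambda_j\|\theta\|_1.\tag{A.1}$$
With $u=c_j-\mathbf C'\hat\gamma_j$,
$$\hat\sigma_j^2=G_{jj}+\|u\|_2^2+\hat\gamma_j'G\hat\gamma_j-2g'\hat\gamma_j,\qquad\hat\tau_j^2=G_{jj}+c_j'u-g'\hat\gamma_j.\tag{A.2}$$
The second identity uses the Karush–Kuhn–Tucker (KKT) conditions.

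Cover the penalties satisfying $\sqrt n\le m(\lambda)\le n/\log^2p$ by a grid of mesh at most $1/n$ with at most $p$ points. On this range, $t\to\infty$ and $t\le\sqrt{2\log p}$. For large $n$, the range contains every admissible penalty whose $\kappa$ exceeds a given positive constant. Moving to the nearest grid point changes $t$, $m$ and $\kappa$ by factors $1+o(1)$.

For a grid point $\lambda$, write
$$\rho=\frac1{t\sqrt n},\qquad\kappa_n=m\rho,\qquad\xi_k^\pm=\frac{\pm g_k-\lambda}{\rho},$$
$$L_h(\theta)=\tfrac12\theta'G\theta-(g+h)'\theta+\lambda\|\theta\|_1 .$$
Minimizing $L_0$ is the lasso of $z_j$ on the other $z_k$. Let $\theta^0$ be its solution of least Euclidean norm. Put $\lambda_0=C_0\sqrt{\log p/n}$ for a large constant $C_0\ge2$. Since $m\le n/\log^2p$,
$$\lambda_0\sqrt m\to0,\qquad\lambda_0\kappa_n\to0,\qquad\rho\sqrt{m\log p}\to0.\tag{A.3}$$

**Lemma A.2.** *With probability tending to one,*
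$$\begin{gathered}\max_{k,l}|G_{kl}-I_{kl}|\le\lambda_0,\qquad\max_k\|c_k-Hb_k\|_2\le\lambda_0,\qquad\|G\|\le C_0p/n,\\ \|G_{JJ}-I\|\le\lambda_0\sqrt{|J|}\quad\text{for all }J\text{ with }|J|\le n/\log p.\end{gathered}\tag{A.4}$$
*Let $a_k$ and $y_k$ be bounded and nonrandom. Uniformly over $j$ and the grid, for $l=0,1,2$ and either sign,*
$$\frac1m\sum_{k\ne j}a_k(\xi_k^\pm+y_k)_+^l=\frac{l!}{2p}\sum_ka_ke^{y_k}+o_p(1),\tag{A.5}$$
*where $(x)_+^0=1\{x>0\}$. With probability tending to one, for all $j$ and all grid points,*
$$|a'\theta^0|\le3\|a\|_\infty\|\theta^0\|_2\sqrt{\log p}.\tag{A.6}$$

**Proof of Lemma A.2.** Condition on the factors. If an $n\times q$ matrix $E$ has independent isotropic sub-Gaussian rows, then
$$\|E'E/n-I\|\le C\max(\eta,\eta^2),\qquad\eta=(\sqrt q+x)/\sqrt n,$$
with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Also, $I-\Pi$ has rank $K+1$, so $\max_k\|(I-\Pi)\varepsilon_k\|_2^2\le C\log p$ with probability tending to one. A union bound over $J$ gives (A.4). Sub-Gaussian tails likewise give $\max_j\|z_j\|_\infty\le C\sqrt{\log p}$.

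For (A.5) we use Cramér's theorem in the following form (Saulis and Statulevičius, 1991, Chapter 3). Let the $X_i$ be independent and centered, with $\sum_iEX_i^2=1$. Suppose that $E|X_i|^q\le\frac12q!\,\eta^{q-2}EX_i^2$ for all integers $q\ge3$, where $\eta\to0$. Then $P(\sum_iX_i>x)/Q(x)\to1$ uniformly for $0\le x=o(\eta^{-1/3})$.

Condition also on a value of $\varepsilon_j$ for which $|G_{jj}-1|\le\lambda_0$ and $\|z_j\|_\infty\le C\sqrt{\log p}$. The $g_k=\varepsilon_k'z_j/n$ are now independent. Cramér's theorem applies to $\varepsilon_k'z_j/\|z_j\|_2$ with $\eta=C\sqrt{\log p/n}$. Since $\lambda_0\log p\to0$,
$$P(\pm\sqrt n\,g_k>x)=(1+o(1))Q(x)\quad\text{uniformly for }0\le x\le\sqrt n\,\lambda_0 .$$

Clip each $g_k$ to $[-\lambda_0,\lambda_0]$, which changes nothing on the event (A.4). The ratio $Q(t+v/t)/Q(t)$ tends to $e^{-v}$ locally uniformly, and is at most $e^{-v}$ for $v\ge0$. Hence
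$$P(\xi_k^\pm>v)=\frac m{2p}\big(e^{-v}+o(1)\big)$$
locally uniformly, with upper bound $(m/p)e^{-v}$ for $v\ge0$. Integration shows that the left side of (A.5) has the stated mean, up to $o(1)$.

The summands are bounded by $C\log^2p$, and their variances add to $O(m)$. By Bernstein's inequality, a deviation of $\epsilon m$ has probability at most $2\exp(-c_\epsilon m/\log^2p)$. This is $o(p^{-2})$, because $m\ge\sqrt n$ and $\log^3p=o(\sqrt n)$. A union bound proves (A.5).

Finally, for $k\ne j$, replacing $\varepsilon_k$ by $-\varepsilon_k$ preserves the law of the errors and changes only the sign of $\theta_k^0$. Given the absolute values of $\theta^0$, its signs are therefore independent and uniform. Hoeffding's inequality and a union bound give (A.6). **Q.E.D.**

We use Lemma A.2 for finitely many vectors $a$, and for $y_k=b_k'x+y$ with $x,y$ rational. A diagonal argument gives events of probability tending to one on which (A.4) and (A.6) hold, $H\to I_K$, and all these errors in (A.5) tend to zero.

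On those events, (A.5) remains true if $(a_k)$ and $(y_k)$ are changed by $o(1)$ in sup norm, even in a data-dependent way. Indeed, $(\xi_k^\pm+y_k)_+^l$ is monotone in $y_k$, so it can be bracketed by its values at $y_k\pm\epsilon$. The same argument makes (A.5) locally uniform in real $(x,y)$.

From now on we work on these events, along an arbitrary sequence of outcomes, indices $j$ and grid points. Conclusions that hold along every such sequence hold uniformly in probability.

Let $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied coordinatewise. Let $S_0=\{k:|g_k|>\lambda\}$, and write $h_J$ for $h$ with the entries outside $J$ set to zero.

**Lemma A.3.** *Fix $M_0$. For large $n$, the following hold uniformly over $\|h\|_\infty\le M_0\rho$.*

*(i) $L_h$ has a unique minimizer $\theta(h)$, which is continuous in $h$. It has $O(m)$ nonzero entries, and $\|\theta(h)\|_2=O(\rho\sqrt m)$.*

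*(ii) $\theta(h)=\operatorname{soft}(g+h-q)$, where $|q_k|=o(\rho)$ outside a set of $o(m)$ indices. Also, $\|\theta(h)-\operatorname{soft}(g+h)\|_1=o(\kappa_n)$.*

*(iii) If $\|h\|_\infty=o(\rho)$, then $\|\theta(h)-\theta^0-h_{S_0}\|_1=o(m)\|h\|_\infty$.*

**Proof of Lemma A.3.** Let $\mathcal T=\{k:|g_k|>\lambda-(M_0+1)\rho\}$ and $\tilde\theta=\operatorname{soft}(g+h)$. Then $\tilde\theta$ is supported on $\mathcal T$. By (A.5), $|\mathcal T|\le Cm$ and $\|\tilde\theta\|_2\le C\rho\sqrt m$. Put $\delta=\lambda_0(|\mathcal T|+2\lceil m\rceil)^{1/2}$, which tends to zero by (A.3). By (A.4), $\|G_{JJ}-I\|\le\delta$ for every index set $J$ used below.

Let $\theta$ minimize $L_h$ among vectors with at most $\lceil m\rceil$ nonzero entries outside $\mathcal T$. It exists because $G$ is positive definite on each of these finitely many subspaces. Set $q=(G-I)\theta$ and $J=\mathcal T\cup\operatorname{supp}\theta$. The KKT conditions on $J$ read $\theta_k=\operatorname{soft}(g_k+h_k-q_k)$. Therefore
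$$\|\theta-\tilde\theta\|_2\le\|q_J\|_2\le\delta\|\theta\|_2,\qquad\text{and so}\qquad\|\theta\|_2\le C\rho\sqrt m.\tag{A.7}$$

For any set $W$ of at most $\lceil m\rceil$ indices, the bound on $J\cup W$ gives $\|q_W\|_2\le C\delta\rho\sqrt m$. It follows that
$$X(h)=\{k:|q_k|>\sqrt\delta\,\rho\}$$
has at most $C\delta m$ elements. Outside $\mathcal T\cup X(h)$ we have $|g_k+h_k-q_k|<\lambda$, so $\theta$ vanishes there.

The restriction on the support is thus slack. Hence $\theta$ is optimal along every coordinate, satisfies all KKT conditions, and minimizes $L_h$ globally. All minimizers share the value of $G\theta$, so they all vanish outside $\mathcal T\cup X(h)$. Strict convexity on that set gives uniqueness. Part (ii) now follows from (A.7) and the Cauchy–Schwarz inequality.

For two vectors $h,h^\dagger$, let $\Delta=\theta(h)-\theta(h^\dagger)$. It is supported on $W=\mathcal T\cup X(h)\cup X(h^\dagger)$. Since $\operatorname{soft}$ is nondecreasing and 1-Lipschitz,
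$$\Delta_k=d_k\big\{h_k-h_k^\dagger-((G-I)\Delta)_k\big\},$$
where $d_k\in[0,1]$ and $d_k=0$ outside $W$. Thus $\|\Delta\|_2\le2\sqrt{|W|}\,\|h-h^\dagger\|_\infty$, which proves continuity.

Now take $h^\dagger=0$. Then
$$\sum_k|\Delta_k-d_kh_k|\le\sqrt{|W|}\,\delta\|\Delta\|_2\le C\delta m\|h\|_\infty .$$
Suppose that $k\notin X(h)\cup X(0)$ and $\big||g_k|-\lambda\big|>\sqrt\delta\rho+\|h\|_\infty$. Both arguments of $\operatorname{soft}$ then lie on the same linear piece as $g_k$, so we may take $d_k=1\{k\in S_0\}$. When $\|h\|_\infty=o(\rho)$, (A.5) with $l=0$ shows that only $o(m)$ indices remain. This proves (iii). **Q.E.D.**

The next lemma restores the factors. It allows slightly unequal penalties, which covers both values off the grid and Theorem 4.2.

**Lemma A.4.** *Let $\hat\theta$ minimize (A.1) with its penalty replaced by $\sum_k\ell_k|\theta_k|$, where $\max_k|\ell_k-\lambda|=o(1/m)$ for a grid point $\lambda$. Suppose that $b_j\to b$ and $\kappa_n\to\kappa\in(0,\infty]$.*

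*(i) If $\kappa<\infty$, then $\mathbf B'\hat\theta\to b$ and $1_p'\hat\theta\to N_\kappa(b)$. Both $\|\hat\theta\|_1$ and $\rho|\operatorname{supp}\hat\theta|$ tend to $R_\kappa(b)$.*

*(ii) If $\kappa=\infty$, then $a'\hat\theta=p^{-1}\sum_ka_kb_k'V^{-1}b+o(1)$. Also, $\|\hat\theta\|_1/\kappa_n\to1$ and $|\operatorname{supp}\hat\theta|/m\to1$.*

*In both cases $\|\hat\theta\|_2\to0$, the mean squared residual is $G_{jj}+O(\lambda_0\kappa_n)$, and $\sum_k\ell_k|\hat\theta_k|=O(\lambda_0\kappa_n)$.*

**Proof of Lemma A.4.** Let $s$ be the subgradient in the KKT conditions for $\hat\theta$, and set $h_k^*=(\lambda-\ell_k)s_k$. Then $\|h^*\|_\infty=o(1/m)$, and $\hat\theta$ minimizes
$$\tfrac12\|c_j-\mathbf C'\theta\|_2^2+L_{h^*}(\theta).\tag{A.8}$$
Take $\alpha_n=\rho$ in case (i) and $\alpha_n=1/m$ in case (ii). For $x$ in a bounded subset of $\mathbb R^K$, define
$$h(x)=\alpha_n\mathbf Cx+h^*,\qquad F_n(x)=\alpha_nx+\mathbf C'\theta(h(x))-c_j .$$
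Lemma A.3 applies to $h(x)$, so $F_n$ is continuous.

If $F_n(x)=0$, then $\theta(h(x))$ satisfies the KKT conditions of (A.8). All minimizers of (A.8) share the value of $\mathbf C'\theta$, so they all minimize $L_{h(x)}$. By uniqueness, $\hat\theta=\theta(h(x))$. It remains to locate a zero of $F_n$.

In case (i), $h_k(x)/\rho=b_k'x+o(1)$. Moreover,
$$\operatorname{soft}(g_k+h_k)=\rho\big\{(\xi_k^++h_k/\rho)_+-(\xi_k^--h_k/\rho)_+\big\}.$$
Lemma A.3(ii) and (A.5) give, locally uniformly in $x$,
$$a'\theta(h(x))=\frac\kappa p\sum_ka_k\sinh(b_k'x)+o(1).\tag{A.9}$$
They also show that $\|\theta(h(x))\|_1$ and $\rho|\operatorname{supp}\theta(h(x))|$ tend to $\kappa\int\cosh(\beta'x)\,d\nu$. Hence
$$F_n(x)\to F(x)=\kappa\int\beta\sinh(\beta'x)\,d\nu-b.$$

In case (ii), $\|h(x)\|_\infty=O(1/m)=o(\rho)$. Lemma A.3(iii) gives
$$\big\|\theta(h(x))-\theta^0-m^{-1}(\mathbf Bx)_{S_0}\big\|_1\to0 .$$
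By (A.3) and (A.6), $a'\theta^0\to0$. Adding (A.4), we also get $\mathbf C'\theta^0=H\mathbf B'\theta^0+O(\lambda_0\kappa_n)\to0$. Now (A.5) with $l=0$ yields
$$a'\theta(h(x))=\frac1p\sum_ka_kb_k'x+o(1),\tag{A.10}$$
and $F_n(x)\to F(x)=Vx-b$ locally uniformly. Lemma A.3(ii) and (A.5), with $y_k=o(1)$, give the claimed $\ell_1$ norm and support size.

In both cases $F$ is strongly monotone, with zero $x^*=x_\kappa(b)$ or $x^*=V^{-1}b$. On any fixed sphere around $x^*$, we therefore have $(x-x^*)'F_n(x)>0$ for large $n$. By Brouwer's theorem, $F_n$ has a zero inside that sphere. So there are zeros $x_n\to x^*$, and (A.9) and (A.10) give (i) and (ii).

Finally, $\|\hat\theta\|_2=O(\rho\sqrt m)$, $\|\hat\theta\|_1=O(\kappa_n)$, $u=\alpha_nx_n=O(\rho)$ and $\hat\theta'G\hat\theta=O(\rho\kappa_n)$. With (A.2) and (A.4), these give the remaining claims. **Q.E.D.**

**Proof of Theorem 2.1.** For critical or light penalties, apply Lemma A.4 at the grid point nearest to $\lambda_j$, along subsequences on which $b_j$ converges. This is allowed because $1/n=o(1/m)$. We obtain (b), (c) and (2.4).

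For heavy penalties, fix $\kappa_1>0$ and let $\lambda^{(1)}$ satisfy $\kappa(\lambda^{(1)})=\kappa_1$. With probability tending to one, every $\lambda_j$ exceeds $\lambda^{(1)}$. The $\ell_1$ norm of a lasso solution is nonincreasing in the penalty, so (b) gives $\|\hat\gamma_j\|_1\le R_{\kappa_1}(b_j)+o_p(1)$. Let $\kappa_1\to0$ and apply Lemma A.1.

By (A.2), $\hat\tau_j^2\ge\hat\sigma_j^2\ge G_{jj}-2\lambda_0\|\hat\gamma_j\|_1=1-o_p(1)$. Comparison with $\gamma=0$ gives $\hat\tau_j^2\le\|r_j\|_2^2/n\le C$. This proves (a).

If also $\max_j\lambda_j=o_p(1)$, compare (A.1) at $\hat\gamma_j$ with its value at $\mathbf C(\mathbf C'\mathbf C)^{-1}c_j$. The entries of the latter vector are $O(1/p)$. Using (A.4), we obtain
$$\|u\|_2^2+\hat\gamma_j'G\hat\gamma_j\le C(\lambda_j+\lambda_0)=o_p(1).\tag{A.11}$$
Since $\|\hat\gamma_j\|_1$ is bounded, $u\to0$ implies $\mathbf B'\hat\gamma_j-b_j\to0$, and (A.2) gives $\hat\tau_j^2\to1$. Lastly, $\|\hat\gamma_j\|_2^2\le\hat\gamma_j'G\hat\gamma_j+\lambda_0\|\hat\gamma_j\|_1^2\to0$. **Q.E.D.**

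**Proof of Theorem 2.2.** Put $\chi_n=\log n\,\log\log p$. For admissible penalties, $\sqrt{\log p}/t=o(\chi_n)$. This is clear if $p\le n^2$. Otherwise $Q(t)\le p^{-1/2}$, so $t\ge c\sqrt{\log p}$.

It follows that $\lambda_0\kappa_n=o(m\chi_n/n)$. Whenever Lemma A.4 applies, the support has at least $m(1-o(1))$ elements. Therefore
$$\mathrm{BIC}_j=\log G_{jj}+(1+o(1))\,|\operatorname{supp}\hat\gamma_j|\,\chi_n/n.\tag{A.12}$$

Suppose that, along some sequence, the selected penalty has $\kappa(\lambda_j)\to\kappa\in(0,\infty]$ and $b_j\to b$. Put $t_*=\sqrt{2\log(p/\sqrt n)}$. Every penalty whose $\kappa$ has a positive finite limit satisfies $t/t_*\to1$. By Lemmas A.1 and A.4, and by the monotonicity of $m$ when $\kappa=\infty$,
$$\liminf\frac{|\operatorname{supp}\hat\gamma_j|}{t_*\sqrt n}\ge(\kappa^2+\|b\|_{\mathcal S}^2)^{1/2}.$$
At $\lambda^{(1)}$ the same ratio tends to $R_{\kappa_1}(b)$, which is strictly smaller for small $\kappa_1$. By (A.12), $\lambda^{(1)}$ lowers the BIC by more than $1/n$, a contradiction. So the selected penalties are heavy.

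The BIC at $\lambda^{(1)}$ tends to zero, so the selected fit has $\hat\sigma_j^2\le1+o_p(1)$. By (A.2), the left side of (A.11) is then $o_p(1)$, and (2.4) follows as before. **Q.E.D.**

**Proof of Theorem 3.1.** By Theorem 2.1(a), the entries of $\hat\Theta1_p$ are uniformly bounded in probability, and
$$(\hat\Theta1_p)_j\ge c\,(1-\|b_j\|_{\mathcal S})-o_p(1).$$
The unit sphere of a norm has Lebesgue measure zero, so $\int(1-\|\beta\|_{\mathcal S})\,d\nu>0$. Hence $1_p'\hat\Theta1_p\ge cp$ with probability tending to one, and the negative weights sum to $o_p(1)$. This proves the first two claims.

It also places $\mathbf B'\hat w_u$ within $o_p(1)$ of the convex hull of $\mathcal S$. Since $\hat w_u'\Sigma\hat w_u\ge\|\mathbf B'\hat w_u\|_2^2$, the third claim follows. **Q.E.D.**

**Proof of Corollary 3.1.** Here $\|b\|_{\mathcal S}=|b|/b_+$. By Theorem 2.1(a) and (2.4),
$$\sum_k|\hat\gamma_{jk}|\big\{1-\operatorname{sign}(\hat\gamma_{jk})\,b_k/b_+\big\}\le o_p(1).$$
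Every term is nonnegative, and a negative coefficient contributes at least its absolute value. So the negative coefficients sum to $o_p(1)$, and $1_p'\hat\gamma_j=b_j/b_++o_p(1)$. Substitute this into $\hat w_u$ and $\hat\Phi_G$, and use (3.2). **Q.E.D.**

**Proof of Theorem 3.2.** Theorem 2.1(c), (2.4) and (3.1) give $\|(\hat\Theta-\Theta)a\|_\infty=o_p(1)$ for $a=1_p$ and $a=\mu$. We also have $\|\hat\mu-\mu\|_\infty=O_p(\lambda_0)$. By (A.3),
$$\|\hat\Theta(\hat\mu-\mu)\|_\infty=O_p\big(\lambda_0\max_j\kappa(\lambda_j)\big)=o_p(1).$$
The vectors $\Theta1_p$ and $\Theta\mu$ are bounded in sup norm, so every entry of $M$ is estimated consistently. As $M$ is bounded and $M_{11}\ge c$, the claims on weights and variances follow, with $\det M\ge c$ used in the Markowitz case. Finally,
$$(\hat w_u'\Sigma\hat w_u)^{1/2}\le\Phi_G^{1/2}+\max_k\Sigma_{kk}^{1/2}\,\|\hat w_u-w_u\|_1=o_p(1),$$
and the same bound applies to $\hat w$. **Q.E.D.**

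**Proof of Theorem 3.3.** Sufficiency is Theorem 3.2. For necessity, suppose that $\hat w_u$ is consistent and that $\kappa(\lambda)\to\kappa<\infty$ along a subsequence. If $\kappa=0$, Theorem 3.1 contradicts $\int|\omega|\,d\nu>1$.

If $\kappa>0$, Theorem 2.1 gives $(\hat\Theta1_p)_j=1-N_\kappa(b_j)+o_p(1)$. Consistency then forces $1-N_\kappa$ to be a constant multiple of $\omega$, $\nu$-almost everywhere. Both functions are analytic and $\nu$ has a density, so the identity holds on $\mathbb R^K$.

Since $N_\kappa(0)=0$, we get $N_\kappa(b)=\bar b'V^{-1}b$. Substituting (2.3) gives
$$\int\omega(\beta)\sinh(\beta'x)\,\nu(d\beta)=0\qquad\text{for all }x.$$
The signed measure $\omega\,d\nu$ thus has an even Laplace transform, and so is symmetric. But $d_0>0$ makes $\mathcal S$ and $-\mathcal S$ disjoint, so the measure is zero. This contradicts $\int\omega\,d\nu=1$. **Q.E.D.**

## Appendix B

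Under Assumption 4\*, we have $r_k=\sqrt n\,Oc_k+\sigma_kz_k$ with $c_k=Hb_k+\sigma_kO'\varepsilon_k/\sqrt n$. The bounds (A.4) still hold, and they do not require bounded loadings. In (A.1) and (A.2), the quantities $G$, $g$ and $G_{jj}$ become $\mathbf DG\mathbf D$, $\sigma_j\mathbf Dg$ and $\sigma_j^2G_{jj}$.

Let $\bar\lambda=\lambda_0\max_k\sigma_k^2$, and choose $\zeta_0$ so that $\lambda_j\ge2\bar\lambda$. For any $\gamma^\circ$ with $\mathbf C'\gamma^\circ=c_j$, comparison of objectives gives
$$\tfrac12\|u\|_2^2+\tfrac12\hat\gamma_j'\mathbf DG\mathbf D\hat\gamma_j+(\lambda_j-\bar\lambda)\|\hat\gamma_j\|_1\le(\lambda_j+\bar\lambda)\|\gamma^\circ\|_1+\frac{Cp}n\|\gamma^\circ\|_2^2.\tag{B.1}$$

**Proof of Theorem 4.1.** Fix $\kappa_1>0$ and take
$$\gamma_k^\circ=p^{-1}\big\{\kappa_1\sinh(b_k'x_{\kappa_1}(b_j))+c_k'y_j\big\},$$
with $y_j\in\mathbb R^K$ chosen so that $\mathbf C'\gamma^\circ=c_j$. By (2.3), weak convergence and equicontinuity, $y_j=o_p(1)$ uniformly in $j$. Hence $\|\gamma^\circ\|_1\le R_{\kappa_1}(b_j)+o_p(1)$ and $\|\gamma^\circ\|_2^2=O_p(1/p)$. Apply (B.1), and then let $\kappa_1\to0$:
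$$\|\hat\gamma_j\|_1\le(1+C/\zeta)\|b_j\|_{\mathcal S}+o_p(1).$$

Every term on the left of (B.1) is $O_p(\lambda_0)$. So (A.2) gives $\hat\tau_j^2=\sigma_j^2+O_p(\lambda_0)$ uniformly in $j$. It follows that
$$(\hat\Theta1_p)_j\ge c\,(1-\|b_j\|_{\mathcal S})-C/\zeta-o_p(1).$$
For $\zeta_0$ large, the negative weights therefore total at most $C/\zeta+o_p(1)$ in absolute value. The proof ends as for Theorem 3.1. **Q.E.D.**

**Proof of Theorem 4.2.** Put $\pi_k=\hat\tau_k/\sigma_k$, which is $1+O_p(\lambda_0)$ uniformly in $k$. In the second-step regression for asset $j$, substitute $\theta_k=\gamma_k\pi_j/\pi_k$. Up to the factor $\pi_j^{-2}$, the objective becomes that of the lasso for the returns $r_k/\sigma_k$, with penalties $\ell_k=\lambda\pi_j\pi_k$.

These returns have unit idiosyncratic variances and loadings $b_k/\sigma_k$. For them, $m(\lambda)=n^{2/3}$. So $\lambda$ is admissible, $\kappa(\lambda)\to\infty$, and
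$$\max_k|\ell_k-\lambda|=O_p(\log p/n)=o_p(1/m).$$

Lemma A.4(ii) uses only two properties of the loadings: they are bounded, and their second moment matrix has a positive definite limit. For $b_k/\sigma_k$, the second property holds along a further subsequence of any subsequence. The lemma therefore applies.

Undoing the substitution, row $j$ of $\check\Theta$ equals $\sigma_j^{-1}(e_j-\hat\theta)'\mathbf D^{-1}$ times a scalar $1+o_p(1)$. Apply Lemma A.4(ii) to $\mathbf D^{-1}a$, and compare with the Woodbury formula for $\mathbf D\Theta\mathbf D$. This gives $\|(\check\Theta-\Theta)a\|_\infty=o_p(1)$ for $a=1_p$ and $a=\mu$.

The rows of $\check\Theta$ have $\ell_1$ norm $O_p(\kappa(\lambda))$. Also $M_{11}\ge c$, because $\Sigma\preceq\mathbf B\mathbf B'+CI$. The rest is the proof of Theorem 3.2. **Q.E.D.**

**Proof of Theorem 4.3.** Fix a small $\epsilon>0$. For $l\le K$, let $J_l$ be the set of assets $k\ne j$ with $\|b_k-e_l/\epsilon\|_2\le1$. With probability tending to one, for all $j$ and $l$, we have $|J_l|\ge c_\epsilon p$, and the average of $c_k$ over $J_l$ is within distance 2 of $e_l/\epsilon$.

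Thus $c_j$ is a linear combination of these $K$ averages, with coefficients of total absolute size at most $C\epsilon\|c_j\|_2$. This gives a vector $\gamma^\circ$ with
$$\mathbf C'\gamma^\circ=c_j,\qquad\|\gamma^\circ\|_1\le C\epsilon\|c_j\|_2,\qquad\|\gamma^\circ\|_2^2\le C_\epsilon\|c_j\|_2^2/p.$$
Since $\max_j\|c_j\|_2^2=O_p(\log p)$, (B.1) and (A.2) give, uniformly in $j$,
$$\|\hat\gamma_j\|_1\le C\epsilon\|c_j\|_2+o_p(1),\qquad\hat\tau_j^2=\sigma_j^2+o_p(1).$$
Average over $j$ and let $\epsilon\to0$. Then $p^{-1}\sum_j|(\hat\Theta1_p)_j-\sigma_j^{-2}|=o_p(1)$, and normalizing gives the result. **Q.E.D.**
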